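# The Sharp Constant in the Worst-Case Generalization Error with Bayesian Estimation for a Three Layered Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

For the tanh network with one input, $p$ hidden units and one output, Aoyagi and Watanabe showed that the Bayesian generalization error at the zero function is about $\sqrt p/(2n)$. We determine how far a bound of this kind can be made uniform in the true parameter. Assume $p\ge3$, uniform input, Gaussian noise and a continuous prior with compact support. Over any compact set of true parameters on which the prior is positive, the error is at most $(\gamma_p+o(1))(\log n)/n$. Here $\gamma_p=p/2-\sqrt{3p}/4+O(1)$ is an explicit rational number. This constant is best possible: we construct true parameters that approach it as the range of the input weights grows. The main tool is a skew-symmetric matrix of moments, which bounds the prior mass near an arbitrary network from both sides.

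**Key Words** Generalization error, layered neural networks, non-regular learning models, worst-case risk, Pfaffian

## 1 Introduction

A layered neural network with redundant hidden units has a singular Fisher matrix. For a fixed true distribution, its Bayesian generalization error has the leading term $\lambda/n$, where $-\lambda$ is the largest pole of a zeta function [2]. For the one-input tanh network with $p$ hidden units and true function zero, Aoyagi and Watanabe [1] obtained

$$\lambda=\frac{p+i^2+i}{4i+2},\qquad i=\lfloor\sqrt p\rfloor .$$

This is far below the value $p$ for a regular model with $2p$ parameters. Later work treats other true functions, dimensions and activations [4, 5, 6], with the true function held fixed as $n$ grows.

Watanabe and Amari [7] let the true distribution move. They placed it at Kullback distance proportional to $1/n$ from the singularities and compared the resulting coefficient of $1/n$ with the regular one. In regular models, procedures that consistently select a submodel are known to lose an unbounded factor in the worst case, as Hodges' estimator does [8, 9]. In singular models, a related balance between fit and $\lambda\log n$ is used to describe phase transitions of the posterior [10]. These works do not give the worst-case error of the network in [1].

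In this paper we find its sharp constant. For integers $r,q\ge0$ put

$$D_r(q)=\min_{i\in\mathbb Z_{\ge0}}\frac{q+i^2+i}{4r+2i+1},\qquad \gamma_p=\frac12\max_{0\le r\le p}\{p-r-D_r(p-r)\}. \tag{1}$$

Then $D_0(p)=2\lambda$. For $p\ge3$ and continuous priors with compact support, we show that $\gamma_p$ is the least constant that bounds the worst-case error in units of $(\log n)/n$.

| $p$ | 3 | 4 | 5 | 6 | 7 | 100 |
|---|---|---|---|---|---|---|
| $\lambda$ | 5/6 | 1 | 11/10 | 6/5 | 13/10 | 5 |
| $\gamma_p$ | 4/5 | 6/5 | 8/5 | 2 | 17/7 | 1052/23 |

The term $r=0$ in (1) is $p/2-\lambda$, which one would guess by perturbing the zero function. It is never the maximum for $p\ge3$. Our extremal true functions have $r\ge1$ units with polynomially small input weights, and $p-r$ faint units at widely separated scales.

Three ingredients come from earlier work. Controlling a posterior by ratios of prior masses is the method of [11]. Shrinking all input weights by a power of $n$ is taken from [3]. The Pfaffian expansion in Lemma 3 is a form of de Bruijn's identity [12]. The proof does not use resolution of singularities.

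Section 2 fixes the setting and section 3 introduces the moment matrices. The Main Theorem is stated and proved in section 4.

## 2 Bayesian learning theory

For $w=(a,b)\in\mathbb R^{2p}$ let

$$f_w(x)=\sum_{m=1}^p a_m\tanh(b_mx).$$

The $n$ samples are independent, with $x_l$ uniform on $[-1,1]$ and $y_l=f_0(x_l)+\xi_l$. Here $f_0=f_{w_0}$ and $\xi_l$ is independent standard normal noise. We write $\|\cdot\|$ for the $L^2$ norm under the input distribution. On odd functions it equals the norm of $L^2[0,1]$.

The prior density $\psi$ is continuous with compact support. The true parameter $w_0$ ranges over a compact set $W_0$ on which $\psi>0$. The posterior $\pi$ is proportional to $\psi(w)e^{-nK_n(w)}$, where

$$nK_n(w)=\sum_l\Big(\tfrac12h(x_l)^2-\xi_lh(x_l)\Big),\qquad h=f_w-f_0 .$$

Let $\mathcal G$ be the Kullback distance from the true distribution to the Bayesian predictive distribution. The generalization error is $G(n,w_0)=E[\mathcal G]$. By convexity,

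$$\mathcal G\le\tfrac12E_\pi\|f_w-f_0\|^2. \tag{2}$$

If a function $u$ satisfies $|u(f_w-f_0)|\le1$ for all $w$ in the support of $\psi$, then

$$\mathcal G\ge E_\pi\langle u,f_0-f_w\rangle-\tfrac12\|u\|^2-\|u\|_\infty^2E_\pi\|f_w-f_0\|^2. \tag{3}$$

To see this, apply the Donsker–Varadhan inequality to $u(x)(y-f_0(x))-u(x)^2/2$. It gives $\mathcal G\ge-\frac12\|u\|^2-\log E_\pi E_x e^{u(f_w-f_0)}$. Then use $\log z\le z-1$, and $e^v\le1+v+v^2$ for $|v|\le1$.

All parameters below lie in a fixed bounded box. Positive constants $c,C$ may depend on the fixed data, but not on $n$, $\epsilon$ or $w_0$.

## 3 Moment matrices

Put $t_m=b_m^2$, and let $\nu_w$ be the signed measure with mass $a_mb_m$ at $t_m$. Its moments are

$$M_j(w)=\nu_w(t^j)=\sum_m a_mb_m^{2j+1}.$$

The function $\chi(t,x)=\tanh(\sqrt t\,x)/\sqrt t$ is real analytic for $t\ge0$. With $f_\nu(x)=\nu(\chi(\cdot,x))$ we have $f_w=f_{\nu_w}$.

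**Lemma 1** Let $\nu$ have at most $N$ atoms in $[0,T]$. Then $\|f_\nu\|$, $\|f_\nu\|_{C^1}$ and $\max_{j<N}|\nu(t^j)|$ are comparable, and $|\nu(\varphi)|\le C\|\varphi\|_{C^{N-1}}\|f_\nu\|$. The constants depend only on $N$ and $T$.

*Proof* Newton's interpolation formula gives

$$\nu(\varphi)=\sum_{j=1}^Nc_j\,\varphi[t_1,\dots,t_j],\qquad c_j=\nu\Big(\prod_{l<j}(t-t_l)\Big).$$

The vector $(c_j)$ is comparable in size to the vector of the first $N$ moments. Divided differences are bounded by the $C^{N-1}$ norm. So it remains to prove $\max|c_j|\le C\|f_\nu\|$.

All odd Taylor coefficients of tanh are nonzero. Hence a nonzero distribution in $t$ with finite support cannot annihilate $\chi(\cdot,x)$ for all $x$. The functions $\chi[t_1,\dots,t_j]$ of $x$ are therefore linearly independent, even when nodes coincide. They depend continuously on the nodes, and compactness gives the bound. Q.E.D.

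Newton's formula also shows that Hermite interpolation at $N$ nodes is bounded on $C^{N-1}$, uniformly in the nodes.

**Lemma 2** There is a random variable $\zeta\ge0$ with $E\zeta^2\le C$ such that, for all $w$,

$$\Big|nK_n(w)-\frac n2\|f_w-f_0\|^2\Big|\le\zeta\sqrt n\,\|f_w-f_0\|.$$

*Proof* By Lemma 1, $\|h\|_{C^1}\le C\|h\|\le C$. Integration by parts gives

$$\Big|\sum_l\xi_lh(x_l)\Big|\le C\|h\|\max_x\Big|\sum_{x_l\le x}\xi_l\Big|,\qquad \Big|\sum_lh(x_l)^2-n\|h\|^2\Big|\le Cn\|h\|\sup|F_n-F|,$$

where $F_n$ and $F$ are the empirical and true distribution functions of $x$. Apply Doob's inequality to the first and the Dvoretzky–Kiefer–Wolfowitz inequality to the second. Q.E.D.

For disjoint sets $S,S'$ of hidden units, put

$$J_S=\prod_{m\in S}|a_mb_m^3|\prod_{\{l,m\}\subset S}(t_l-t_m)^4,\qquad E_{S,S'}=\prod_{l\in S'}\Big(|b_l|\prod_{m\in S}(t_l-t_m)^2\Big)\prod_{\{l,m\}\subset S'}|t_l-t_m| .$$

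Consider the map from $(a_S,b_S,a_{S'})$ to the first $2|S|+|S'|$ moments. By the confluent Vandermonde formula, its Jacobian is $\pm2^{|S|}J_SE_{S,S'}$. By Bézout's theorem, each point has boundedly many nondegenerate preimages. Hence, for any network $f$ with at most $p$ units and any values of the other coordinates,

$$\int_{\|f_w-f\|\le\epsilon}J_SE_{S,S'}\,da_S\,db_S\,da_{S'}\le C\epsilon^{2|S|+|S'|}. \tag{4}$$

Next define the skew-symmetric matrix

$$\Omega(w)=\big((k-j)M_{j+k}(w)\big)_{0\le j,k<2p}.$$

With $s_j(\Omega)$ denoting its singular values, put

$$P_\epsilon(w)=\prod_{j=1}^{2p}\max\{1,s_j(\Omega)/\epsilon\}^{1/2}.$$

**Lemma 3**

(a) If $\|f_w-f_{w'}\|\le\epsilon$, then $P_\epsilon(w')\le CP_\epsilon(w)$. Also $P_\epsilon\le R^pP_{R\epsilon}$ for $R\ge1$.

(b) The Pfaffian of the leading $2r\times2r$ block of $\Omega$ is $\sum_{|S|=r}\pm J_S$.

(c) $P_\epsilon(w)\le C\sum_S\epsilon^{-|S|}J_S(w)$.

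*Proof* Part (a) follows from Lemma 1 and Weyl's inequality for singular values.

Let $M=(M_j)_{j<2p}$. Direct differentiation shows that, as a bivector, $\Omega=\frac12\sum_m\partial_{a_m}M\wedge\partial_{b_m}M$. Hence

$$\frac{\Omega^{\wedge r}}{r!}=2^{-r}\sum_{|S|=r}\ \bigwedge_{m\in S}\partial_{a_m}M\wedge\partial_{b_m}M .$$

The leading coordinate of this identity is (b).

Reducing $t^j$ modulo $\prod_{m\in S}(t-t_m)^2$ writes each row of $\partial M/\partial(a_S,b_S)$ as a bounded combination of the first $2r$ rows. So the term indexed by $S$ has norm at most $CJ_S$. The singular values of $\Omega$ occur in equal pairs $\omega_1\ge\omega_2\ge\cdots$. We have $P_\epsilon=\max_r\epsilon^{-r}\omega_1\cdots\omega_r$ and $\omega_1\cdots\omega_r\le|\Omega^{\wedge r}/r!|$. This proves (c). Q.E.D.

## 4 The worst-case learning curve of a three layered neural network

**Main Theorem** Let $p\ge3$, and let $\psi$ and $W_0$ be as in section 2.

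(I) We have
$$\sup_{w_0\in W_0}G(n,w_0)\le\frac{\gamma_p\log n+O(\sqrt{\log n})}{n}.$$

(II) For each $\gamma<\gamma_p$ there is $B=B(p,\gamma)$ with the following property. If $W_0$ contains the box $\{|a_m|\le A,\ |b_m|\le B\}$ for some $A>0$, then for all large $n$,
$$\sup_{w_0\in W_0}G(n,w_0)\ge\frac{\gamma\log n}{n}.$$

(III) If $W_0$ contains any neighborhood of the origin, the supremum is of exact order $(\log n)/n$.

We first record some properties of (1). Passing from $i$ to $i+1$ does not increase the fraction exactly when $q\ge(i+1)^2+4r(i+1)$. So the minimum is attained at the largest $i$ with $i^2+4ri\le q$, and

$$D_r(q)=i+\theta,\qquad q=i^2+4ri+\theta(4r+2i+1),\qquad 0\le\theta<1. \tag{5}$$

The function $D_r$ is concave, $D_r(0)=0$, $D_r(q)\le q/(4r+1)$ and $D_r\le D_0$. Put

$$c_p=p-2\gamma_p=\min_r\{r+D_r(p-r)\}.$$

Taking $r=1$ gives $c_p\le(p+4)/5\le p/2$. By (5), $D_r(q)=\sqrt{q+4r^2}-2r+O(1)$. Minimizing over $r$ gives $c_p=\sqrt{3p}/2+O(1)$.

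The proof has two parts, one for the upper bound and one for the construction.

### Proof of Main Theorem: Part 1

Let $V(\epsilon)$ be the prior mass of $\{\|f_w-f_0\|\le\epsilon\}$. We bound it from both sides in terms of $P_\epsilon(w_0)$.

**Lemma 4** For $w_0\in W_0$ and $0<\epsilon\le1$, we have $V(\epsilon)\ge c\,\epsilon^p/P_\epsilon(w_0)$.

*Proof* Write $w_0=(a,b)$ and $\nu=\nu_{w_0}$. Identify polynomials of degree less than $2p$ with $\mathbb R^{2p}$. Let $H=(M_{j+k})$, and let $\partial=t\,d/dt=\operatorname{diag}(0,\dots,2p-1)$. Then $\Omega=H\partial-\partial H$. We first find many vector fields that almost preserve $\nu$, and then follow their flows.

*The vector fields.* Put

$$Y=\epsilon(\epsilon^2+H^2)^{-1/2},\qquad \mathcal K=\{u:\ |u|\le1,\ |Y\Omega u|\le\epsilon\}.$$

Since $\|Y\|\le1$ and $\|YH\|\le\epsilon$, we have $\|Y\Omega Y\|\le C\epsilon$.

Let $x_1,\dots,x_l$ be the singular values of $Y\Omega/\epsilon$ that exceed $1$. Let the columns of $U_1,U_2$ be the corresponding left and right singular vectors, and put $Z=(YU_1\ \ U_2)$. The matrix $Z^T\Omega Z/\epsilon$ has a bounded upper left block and off-diagonal blocks $\pm\operatorname{diag}(x_j)$.

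Replace the upper left block by zero. The resulting matrix has determinant $(x_1\cdots x_l)^2$, and its $j$-th singular value is at most $2s_j(\Omega)/\epsilon+C$. Thus $x_1\cdots x_l\le CP_\epsilon(w_0)$, and

$$\operatorname{vol}\mathcal K\ge c/P_\epsilon(w_0). \tag{6}$$

For $u\in\mathcal K$ we have $\Omega u=(\epsilon^2+H^2)^{1/2}e$ with $|e|\le1$. Hence $|\Omega u-Hv'|\le\epsilon$ for $v'=H(\epsilon^2+H^2)^{-1/2}e$. Taking $v=2v'-2\partial u$ gives $|2\partial Hu+Hv|\le2\epsilon$.

Now fix a small constant $\kappa$. For each $u\in\kappa\mathcal K$ we obtain $v$ with $|v|\le C\kappa$ such that $\mathcal L\varphi=2u\,\partial\varphi+v\varphi$ satisfies

$$|\nu(\mathcal L\varphi)|\le C\kappa\epsilon\|\varphi\|_{C^{2p-1}}. \tag{7}$$

For polynomials of degree less than $2p$, this is the matrix inequality just proved. The general case follows by applying the Hermite interpolation operator $\mathcal I$ at $t_1,t_1,\dots,t_p,t_p$.

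*The flows.* Starting at $w_0$, solve

$$\dot b_m=b_m\,u(b_m^2),\qquad \dot a_m=a_m\,(v-u)(b_m^2)$$

up to time $1$. Call the endpoint $(a(u),b(u))$. It lies within $C\kappa$ of $w_0$.

Let $\Phi_s$ be the flow of $\dot t=2t\,u(t)$. At time $s$ the measure is $\nu\circ T_s$, where

$$T_s\varphi=\exp\Big(\int_0^sv\circ\Phi_{s'}\,ds'\Big)\,\varphi\circ\Phi_s .$$

We have $\frac d{ds}T_s\varphi=\mathcal LT_s\varphi$. So (7) and Lemma 1 give $\|f_{(a(u),b(u))}-f_0\|\le C\kappa\epsilon$.

*The volume.* Let $Q(b)$ be the $p\times2p$ matrix $(b_m^{2j+1})$, and write $Q$ for its value at the initial $b$. Then

$$b(u)=b+Q\Psi(u),\qquad \Psi(u)=\mathcal I\Big(\exp\int_0^1u\circ\Phi_s\,ds-1\Big).$$

The map $\Psi$ fixes $0$, has derivative the identity there, and has uniformly bounded second derivatives. For small $\kappa$ it is injective on $|u|\le\kappa$, with Jacobian at least $1/2$. Apply the coarea formula to the linear map $(Q\ \ \epsilon I)$. The set of points $b'=b(u)+\epsilon z$, with $u\in\kappa\mathcal K$ and $|z|\le\kappa$, then has volume at least

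$$c\operatorname{vol}\mathcal K\cdot\det(\epsilon^2+QQ^T)^{1/2}.$$

Each column of $Q(b(u))$ has entries $b_m\varphi(t_m)$, with $\varphi$ bounded in $C^{2p-1}$. Interpolation gives $Q(b')=QX+O(\epsilon)$ with $X$ bounded. So for each $b'$, the set of $a'$ with

$$|a'-a(u)|\le\kappa,\qquad |Q(b')^T(a'-a(u))|\le\kappa\epsilon$$

has volume at least $c\,\epsilon^p\det(\epsilon^2+QQ^T)^{-1/2}$.

For small $\kappa$, all these points satisfy $\|f_{(a',b')}-f_0\|\le\epsilon$ and $\psi\ge c$. Multiply the two volume bounds and use (6). Q.E.D.

**Lemma 5** Consider a network with $r+q\le p$ units, and let $0<\epsilon\le1/2$.

(a) If $|S|=r<q$ and $f$ is a network with at most $p$ units, then
$$\int_{\|f_w-f\|\le\epsilon}J_S\,dw\le C\epsilon^{2r+D_r(q)}|\log\epsilon|^q .$$

(b) Let $r=0$, $s<q$ and $\eta>0$. Consider the $w$ with $\|f_w\|\le\epsilon$ for which $s$ of the numbers $|b_l|$ are at distance at least $\eta$ from each other and from $0$. They have volume at most $C\epsilon^{s+D_0(q-s)}|\log\epsilon|^q$.

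*Proof* (a) Write $z_1,\dots,z_r$ for the numbers $|b_m|$ with $m\in S$, and $u_1,\dots,u_q$ for the others. After rescaling, all lie in $[0,1]$. Let $g_1,\dots,g_q$ be the consecutive gaps of the set $\{0,u_1,\dots,u_q\}$. They do not depend on $z$.

Take $i,\theta$ from (5). Put $\theta_j=1$ for $j\le i$, $\theta_{i+1}=\theta$, and $\theta_j=0$ afterwards. We claim that the $u$'s can be ordered so that

$$\prod_je_j^{\theta_j}\ge c\,g_1\cdots g_q,\qquad e_j=u_j\prod_m(u_j^2-z_m^2)^2\prod_{l<j}|u_j^2-u_l^2| . \tag{8}$$

Consider the set consisting of $0$, the $z$'s and the $u$'s. For two of its points, let $d(x,x')$ be the largest gap of this set between them. This is an ultrametric, and $d(x,x')\le|x-x'|\le p\,d(x,x')$. Choose $u_j$ successively to be $d$-farthest from $\{0,z_1,\dots,z_r,u_1,\dots,u_{j-1}\}$.

Fix a scale $\sigma\in(0,1)$, and call the closed $d$-balls of radius $\sigma$ clusters. Among the clusters that contain a $u$ but not $0$, let $r'$ contain a $z$ and let $\kappa$ contain no $z$.

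We have $|x^2-x'^2|\ge d(x,x')\max\{d(x,0),d(x',0)\}$. This bounds $e_j$ below by a product of $d$-distances. Let $N_j(\sigma)$ count the factors that are at most $\sigma$, so that

$$\log(1/e_j)\le\int_0^1N_j(\sigma)\,\frac{d\sigma}\sigma .$$

By the choice of order, $u_1,\dots,u_\kappa$ lie in the $\kappa$ distinct clusters without $0$ or a $z$. So $N_j=0$ for $j\le\kappa$. For $j=\kappa+j'$ with $j'\ge1$,

$$N_j\le\begin{cases}2j'-1+4(r-r')&\text{if the cluster of $u_j$ contains }0,\\ j'-1+2(r-r'+1)&\text{if it contains a $z$ but not }0,\\ j'&\text{otherwise.}\end{cases}$$

In each case $N_j\le2j-1+4r-3r'$. Also $\sum_j\theta_j(2j-1+4r)=q$ by (5). We now check that

$$\sum_j\theta_jN_j\le q-\kappa-r'. \tag{9}$$

- If $\kappa>i$, the left side is zero.
- If $1\le\kappa\le i$, the vanishing terms $j\le\kappa$ save $\kappa^2+4r\kappa\ge\kappa+r'$.
- If $\kappa=0$ and $i\ge1$, the term $j=1$ saves $3r'$.
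- If $\kappa=i=0$, then $r\ge1$ and $\theta=q/(4r+1)>1/4$. For $r'<r$ we have $\theta N_1\le\theta(1+4r-4r')\le q-r'$. For $r'=r$ we have $\theta N_1\le2q/(4r+1)\le q-r$, because $q\ge r+1$.

At least $q-\kappa-r'$ of the gaps $g_l$ are at most $p\sigma$. Integrating (9) against $d\sigma/\sigma$ therefore proves (8).

By (8), for every $w$ there is a set $S'$ of size $i$ or $i+1$ with

$$\epsilon^{|S'|}/E_{S,S'}\le C\epsilon^{i+\theta}/(g_1\cdots g_q).$$

Split the domain according to $S'$ and apply (4). Then integrate $1/(g_1\cdots g_q)$ over the region where all $g_l\ge\epsilon^p$. This gives the stated bound. The remaining region contributes $O(\epsilon^{2r+p})$, by (4) with $S'=\emptyset$.

(b) Take $i+\theta=D_0(q-s)$, and put $\theta_j=1$ for $j\le s+i$ and $\theta_{s+i+1}=\theta$. At all scales below a fixed constant we have $\kappa\ge s$. At those scales, (9) is the inequality already proved, with $q,\kappa,j$ replaced by $q-s,\kappa-s,j-s$. The larger scales contribute a bounded factor to (8). The integration is unchanged. Q.E.D.

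We can now prove (I). For $0<\epsilon\le1/2$, Lemma 3 gives

$$P_\epsilon(w_0)V(\epsilon)\le C\sum_S\epsilon^{-|S|}\int_{\|f_w-f_0\|\le\epsilon}J_S\,dw\le C\epsilon^{c_p}|\log\epsilon|^p .$$

For $|S|<p/2$ the last inequality is Lemma 5(a). For $|S|\ge p/2\ge c_p$ it is (4) with $S'=\emptyset$.

Put $\epsilon=n^{-1/2}$. Apply this bound at radius $R\epsilon$, and use Lemma 3(a) and Lemma 4. For $R\ge1$ we obtain

$$V(R\epsilon)\le\Gamma R^{2p}V(\epsilon),\qquad \Gamma=Cn^{\gamma_p}(\log n)^p .$$

When $R\epsilon>1/2$, the same inequality follows from $V(\epsilon)\ge c\,\epsilon^{2p}$.

Write $X=\sqrt n\|f_w-f_0\|$. By Lemma 2, for $R\ge0$,

$$\pi(R\le X\le R+1)\le\Gamma(R+1)^{2p}\exp\Big(-\frac{R^2}2+\zeta(R+2)+\frac12\Big).$$

This is at most $e^{-y^2/2}$ when $R\ge\sqrt{2\log\Gamma}+C(1+\zeta)+y$ and $y\ge0$. Hence

$$E_\pi X^2\le\big(\sqrt{2\log\Gamma}+C(1+\zeta)\big)^2 .$$

Taking expectations and using (2) proves (I).

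### Proof of Main Theorem: Part 2

Throughout this part, $\epsilon=n^{-1/2}$, $\Lambda=\log(1/\epsilon)$ and $R=8\sqrt{(p+1)\Lambda}$.

#### 4.1 Step 1: the units with small input weights

Let $r$ be the smallest minimizer in the definition of $c_p$. Put $q=p-r$ and $D=D_r(q)$, take $i$ from (5), and put $k=2r+i$. Then $(r,k)$ minimizes

$$F(r,k)=\frac{p+k^2+k-2kr+4r^2-2r}{2k+1}\qquad(0\le2r\le k,\ r\le p),$$

and

$$F(r,k)-F(r-1,k)=\frac{8r-6-2k}{2k+1}.$$

Since $r\le c_p\le p/2$, we have $q\ge2$. Comparison with $r+1$ gives $k\le4r+1$. If $r=0$, this forces $p=3$, but then $F(1,2)=7/5<5/3=D_0(3)$. So $r\ge1$, and comparison with $r-1$ gives

$$4r-2\le k\le4r+1. \tag{10}$$

Also $k\le p$. This follows from $k\le i^2+4ri\le q$ if $i\ge1$, and from $k=2r$ if $i=0$.

Define

$$\delta=\epsilon^{1/(2k+1)},\qquad f_1(x)=A\sum_{m=1}^r\tanh(m\delta x),\qquad e=2r-\frac{4r^2-r}{2k+1},\qquad \rho=\frac{D-1}{q-1}.$$

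Direct calculation gives

$$e+D=\frac{p+k^2+k}{2k+1},\qquad (q-1)(1-\rho)=2\gamma_p .$$

We also have

$$\rho\le\frac Dq\le\frac1{4r+1},\qquad \rho=\frac1{2k+1}\Big(1+\frac{i^2-i-4r}{q-1}\Big)\le\frac4{3(2k+1)}. \tag{11}$$

The last inequality uses $q\ge i^2+4ri$ and $i\le2r+1$.

#### 4.2 Step 2: the units at separated scales

For $L\ge2$ put $\beta_j=L^{3j}$, and define

$$g_L(x)=c_*\sum_{j=1}^{q-1}\sqrt{\beta_j}\,\big(\tanh(\beta_qx)-\tanh(\beta_jx)\big),\qquad c_*^{-2}=\int_0^\infty(1-\tanh x)^2dx .$$

This is a network with $q$ units. Call the intervals $[\beta_j/L,\beta_jL]$, $1\le j<q$, windows.

For a list $b$ of input weights, let $s(b)$ be the smaller of the following two numbers, or $0$ if that is negative:

- the number of windows containing some $|b_m|$;
- the number of $m$ with $|b_m|>2$, minus one.

**Lemma 6** Given $\eta>0$, the following holds for all large $L$. We have $|\|g_L\|^2-(q-1)|\le\eta$. For every list $b$ of at most $2p$ weights, the orthogonal projection of $g_L$ onto the span of the $\tanh(b_mx)$ has squared norm at most $s(b)+\eta$.

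*Proof* Work in $L^2[0,1]$. The functions $\varphi_j=c_*\sqrt{\beta_j}(1-\tanh\beta_jx)$ are asymptotically orthonormal as $L\to\infty$, and $\|g_L-\sum_{j<q}\varphi_j\|\to0$. This proves the first assertion.

For the second, take any sequence of lists with $L\to\infty$, and any unit vectors $h$ in their spans. We may assume that the weights are positive and distinct. Pass to a subsequence on which $s(b)$ is constant and all $b_m$, $b_m/b_l$ and $b_m/\beta_j$ converge in $[0,\infty]$. The weights split into a bounded group and groups of comparable weights tending to infinity.

Let $V_0$ be spanned by the constant $1$ and the $\tanh(b_mx)$ of the bounded group. For the $l$-th unbounded group, let $V_l$ be spanned by its functions $1-\tanh(b_mx)$. Use divided differences as bases, as in Lemma 1. Then $V_0$ converges to a space of the same dimension. So does each $V_l$ in $L^2(0,\infty)$, after unitary dilation by the scale of its group.

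Dilations by factors tending to infinity converge weakly to zero. Hence these spaces are asymptotically orthogonal, and the components of $h$ in them are bounded. In particular, the sum of the coefficients of the unbounded units is bounded, since it is the coefficient of $1$.

For the same reason, $\langle h,\varphi_j\rangle\to0$ unless some group is comparable to $\beta_j$. Such a group lies in the $j$-th window, and different $j$ require different groups. So at most $s(b)$ indices remain, with one possible exception: every unbounded group is a single weight and is comparable to some $\beta_j$.

In that case, the coefficient of each unbounded weight $b_m$ is $O(\sqrt{b_m})$. Their sum is bounded, so the coefficient of the largest weight is $o(\sqrt{b_m})$. Its component therefore tends to zero, and again at most $s(b)$ indices remain.

Thus $|\langle h,g_L\rangle|\le\sqrt{s(b)}+o(1)$. Q.E.D.

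Fix a small $\eta>0$, take $L$ from Lemma 6, and put $B=\beta_q$. We choose the true function

$$f_0=f_1+g,\qquad g=\tau g_L,\qquad \frac n2\tau^2=(1-2\eta)(1-\rho)\Lambda . \tag{12}$$

It has $p$ units, and its parameter lies in $W_0$ for large $n$. Moreover $\frac n2\|g\|^2\le p\Lambda$ and

$$\frac n2\|g\|^2=(\gamma_p+O(\eta))\log n,$$

where the implied constant depends only on $p$.

#### 4.3 Step 3: prior masses near $f_1$

**Lemma 7**

(a) The set $\{\|f_w-f_1\|\le C\epsilon\}$ has prior mass at least $c\,\epsilon^{e+D}$.

(b) For a network with $r+q'\le p$ units, the set $\{\|f_w-f_1\|\le CR\epsilon\}$ has volume at most $\epsilon^{e+\rho q'-o(1)}$. It is empty for large $n$ if $q'<0$.

(c) For $s\ge1$, the set $\{\|f_w-f_1\|\le R\epsilon,\ s(b)=s\}$ has prior mass at most $\epsilon^{e+D+s(1-\rho)-o(1)}$.

*Proof* (a) Let $b_m/\delta$ range over a small fixed neighborhood of $m$, for $1\le m\le p$. The linear map from $a$ to $(M_j/\delta^{2j+1})_{j<p}$ is uniformly invertible. So some $a$ near $(A,\dots,A,0,\dots,0)$ reproduces the first $p$ moments of $f_1$.

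Near that $a$, a set of volume $c\prod_{j<k}\epsilon\delta^{-2j-1}$ matches the first $k$ moments to within $\epsilon$. All higher moments are $O(\delta^{2k+1})=O(\epsilon)$. The total volume is at least $c\,\delta^p\epsilon^k\delta^{-k^2}=c\,\epsilon^{e+D}$.

(b) The leading $2r\times2r$ block of $\Omega$ involves only $M_j$ with $j\le4r-3$. By (10), $R\epsilon=o(\delta^{2j+1})$ for these $j$. Scale row and column $j$ by $\delta^{-2j-1/2}$. The block then converges to a fixed matrix, which has nonzero Pfaffian by Lemma 3(b) applied to $f_1$. By Lemma 3(b) again, every $w$ in the set has some $S$ with

$$|S|=r,\qquad J_S\ge c\,\delta^{4r^2-r}. \tag{13}$$

So $q'\ge0$. If $q'=0$ or $\rho\le0$, the bound follows from (4) with $S'=\emptyset$. If $q'>r$, it follows from Lemma 5(a), since $D_r(q')\ge q'D/q\ge\rho q'$.

There remains the case $1\le q'\le r$ and $\rho>0$. Then $D>1$, so $i\ge1$ and $k\ge3$. Together with (10), this gives $20r/3-1<2k+1$.

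Fix $m\le r$, and call a unit $l$ *near* if $\big||b_l|-m\delta\big|\le\delta^{4/3}$. Put

$$U(t)=\prod_{l\text{ not near}}(t-t_l)\prod_{m'\le r,\ m'\ne m}(t-m'^2\delta^2).$$

There are at most $2r$ units, and each factor of the first product has modulus at least $\delta^{7/3}$ at $m^2\delta^2$. So the measure of $f_1$ gives $U$ a value of modulus

$$Am\delta\,|U(m^2\delta^2)|\ge c\,\delta^{20r/3-1}\gg R\epsilon .$$

By Lemma 1, $|\nu_w(U)|$ is at least half as large. Only near units contribute to $\nu_w(U)$, and they satisfy $|U(t_l)|\le C|U(m^2\delta^2)|$. Hence some near unit has $|a_l|\ge c$. Choosing one for each $m$ gives a set $S$ satisfying (13).

Let $d$ be the largest distance from $\{0,\delta,\dots,r\delta\}$ among the remaining $q'$ numbers $|b_l|$. By (4), the region $d\le2\delta^{4/3}$ contributes at most $C(R\epsilon)^{2r}\delta^{4q'/3}$ to $\int J_S$.

On a dyadic range $d\asymp d_0\ge2\delta^{4/3}$, the farthest unit $l$ has $E_{S,\{l\}}\ge c\,d_0^{4r+1}$. By (4), this range contributes at most

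$$C(R\epsilon)^{2r}d_0^{q'}\min\{1,R\epsilon/d_0^{4r+1}\}\le C(R\epsilon)^{2r+q'/(4r+1)}.$$

There are $O(\Lambda)$ ranges. Now (11) and (13) give (b).

(c) Divide $[1,2]$ into $p+1$ equal intervals. The interior of one of them contains no $|b_m|$. It splits the network into a low part and a high part. Lemma 1, applied with a smooth cutoff across this interval, gives

$$\|f_{\rm low}-f_1\|+\|f_{\rm high}\|\le CR\epsilon .$$

The high part has $s+j$ units with $j\ge1$, and $s$ of them lie in distinct windows. The low part has $r+q'$ units, where $q'=q-s-j\ge0$ by (b). By (b) and Lemma 5(b), the volume exponent is at least

$$e+\rho(q-s-j)+s+D_0(j)-o(1).$$

Since $D_0$ is concave with $D_0(1)=1$ and $D_0(q)\ge D$, we have $D_0(j)\ge1+(j-1)\rho$. Substituting $D=1+(q-1)\rho$ proves (c). Q.E.D.

#### 4.4 Step 4: the posterior misses $g$

Work on the event $\zeta\le\Lambda^{1/4}$, whose probability tends to $1$. Put $h=f_w-f_1$. By Lemmas 2 and 7(a), the normalizing constant of the posterior is at least

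$$\epsilon^{e+D+o(1)}\exp\big(-\tfrac n2\|g\|^2\big)\ge\epsilon^{3p+o(1)}.$$

If $\|h\|>R\epsilon$, then $\sqrt n\|f_w-f_0\|\ge R/2$, so $e^{-nK_n}\le e^{-R^2/16}=\epsilon^{4p+4}$. This region has posterior mass $O(\epsilon^4)$.

On the region $\|h\|\le R\epsilon$, the error in Lemma 2 is $o(\Lambda)$. Adjoining the weights of $f_1$ to $b$ does not change $s(b)$. So Lemma 6 gives

$$\|h-g\|^2\ge\|g\|^2-\tau^2(s(b)+\eta).$$

By (12) and Lemma 7(c), the part of this region with $s(b)=s\ge1$ has posterior mass at most

$$\epsilon^{(1-\rho)\{s-(1-2\eta)(s+\eta)\}-o(1)}\le\epsilon^{(1-\rho)\eta-o(1)}\to0 .$$

On the remaining part $s(b)=0$, and Lemma 6 gives $|\langle h,g\rangle|\le R\epsilon\tau\sqrt\eta$. Therefore

$$E_\pi\langle h,g\rangle\le\big(O(\sqrt\eta)+o(1)\big)\frac{\log n}n,\qquad E_\pi\|f_w-f_0\|^2\le C\,\frac{\log n}n .$$

The constant in $O(\sqrt\eta)$ depends only on $p$. Inequality (3) with $u=g$ now yields

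$$\mathcal G\ge\tfrac12\|g\|^2-E_\pi\langle h,g\rangle-o\Big(\frac{\log n}n\Big)\ge\big(\gamma_p-O(\sqrt\eta)-o(1)\big)\frac{\log n}n .$$

Since $\mathcal G\ge0$ always, taking expectations and choosing $\eta$ small proves (II).

#### 4.5 Step 5: an arbitrary neighborhood of the origin

Fix a small $\beta>0$, and take $f_0=\tau\tanh(\beta x)$ with $\frac n2\|f_0\|^2=\Lambda/2$. The proof of Lemma 7(a), with $r=0$ and $k=\lfloor\sqrt p\rfloor$, shows that $\{\|f_w\|\le C\epsilon\}$ has prior mass at least $c\,\epsilon^{D_0(p)}$. So, on the event of Step 4, the normalizing constant is at least $\epsilon^{D_0(p)+1/2+o(1)}$.

For fixed $\eta>0$, Lemma 5(b) bounds the mass of $\{\|f_w\|\le R\epsilon,\ \max|b_m|\ge\eta\}$ by $\epsilon^{1+D_0(p-1)-o(1)}$. By concavity,

$$D_0(p)-D_0(p-1)\le D_0(2)-D_0(1)=\tfrac13 .$$

As in Step 4, the posterior therefore concentrates on $\{\|f_w\|\le R\epsilon,\ \max|b_m|<\eta\}$.

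Let $u\ne0$ be the component of $f_0$ orthogonal to $x,x^3,\dots,x^{2p-1}$. As $\eta\to0$, the divided differences in Lemma 1 tend to nonzero multiples of these monomials. So on the set above, $|\langle u,f_w\rangle|\le\frac14\|u\|^2$ once $\eta$ is small. Then (3) gives

$$\mathcal G\ge\big(\tfrac14-o(1)\big)\|u\|^2\ge c\,\frac{\log n}n .$$

Together with (I), this proves (III) and completes the proof of the Main Theorem. Q.E.D.

## 5 Conclusion

The rate $\lambda/n$ of [1] does not hold uniformly on any neighborhood of the origin. For $p\ge3$ and continuous priors with compact support, the sharp uniform replacement is $\gamma_p(\log n)/n$. The formula of [1] enters (1) as its term $r=0$.

The logarithm is caused by the estimator and not by the model. A maximum likelihood estimator $\hat w$ over the support of $\psi$ has $K_n(\hat w)\le0$. Lemma 2 then gives $\frac12\|f_{\hat w}-f_0\|^2\le2\zeta^2/n$, so its error is $O(1/n)$ uniformly on $W_0$.

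The constant $\gamma_p$ is shown to be sharp in the limit of a wide range of input weights. For a fixed narrow range we have determined only the order. The cases $p\le2$ and priors with unbounded support are not covered.
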